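# A capacity criterion for multiply robust inference with arbitrary working models

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Multiply robust inference on the average treatment effect should be valid when any one of several propensity score or outcome models is correct. We determine the cost of this protection for an arbitrary collection of working models, which may be infinite, nonparametric and nonconvex. The cost is the length of the shortest confidence interval that is valid under all the models. It is evaluated at one primary law, or over a root-$n$ estimable family of primary laws, covariate distribution included. We assume bounded outcomes, overlap, and bounded likelihood ratios relative to the primary laws. Up to a factor of two and a constant factor in the sample size, the optimal length is given by a capacity that depends only on pairwise inner products of likelihood ratios. For a fixed collection, the same capacity gives a necessary and sufficient condition for a valid interval to be semiparametrically efficient at the primary laws. Both results rest on a converse to the second moment method: in testing one law against any set of laws with bounded likelihood ratios, the best chi-square lower bound determines the required sample size up to a constant. Sharp thresholds follow for many linear working models and for Hölder working models.

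**KEYWORDS** Average treatment effect; capacity; honest confidence interval; multiple robustness; second moment method; semiparametric efficiency

## 1. Introduction

We study inference on the average treatment effect (ATE) from $n$ independent copies of $O=(X,T,Y)$, where $X$ is a covariate vector, $T$ is a binary treatment and $Y$ is the outcome. For a law $Q$ of $O$, write $Qg=E_Qg(O)$, $\pi_Q^t(X)=Q(T=t\mid X)$ and $m_Q^t(X)=E_Q(Y\mid X,T=t)$, $t=0,1$. Under unconfoundedness (Rosenbaum and Rubin 1983), the ATE is $\Delta(Q)=Q(m_Q^1-m_Q^0)$.

The augmented inverse probability weighting (AIPW) estimator of Robins et al. (1994), with nuisance functions taken from a law $P$, is the sample mean of

$$\varphi_P(O)=\sum_{t=0}^1(2t-1)\left[m_P^t(X)+\frac{1\{T=t\}}{\pi_P^t(X)}\{Y-m_P^t(X)\}\right].$$

The variance $\sigma^2(P)=\mathrm{Var}_P(\varphi_P)$ is the semiparametric efficiency bound (Hahn 1998). If the data come from $Q$, the estimator has bias

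$$b_P(Q)=Q\varphi_P-\Delta(Q)=\sum_{t=0}^1(2t-1)\,Q\left\{\left(\frac{\pi_Q^t}{\pi_P^t}-1\right)(m_Q^t-m_P^t)\right\},\tag{1}$$

which vanishes when either nuisance function is right.

Multiply robust (MR) estimators admit several models for each nuisance function and need only one of them to be correct (Han and Wang 2013; Han 2014; Chan and Yam 2014). Wang (2019) developed such an estimator for the ATE by two-sample empirical likelihood. For a fixed number of parametric models, that paper found that the added protection costs no efficiency when both nuisance functions are correctly modeled. Its discussion points to the difficulties caused by many models and many covariates. Xia and Qiu (2025) treat high-dimensional covariates under sparsity. Protection against every possible model is unattainable (Robins and Ritov 1997). The question is therefore which collections of models can be added for free, and what the others cost.

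Two lines of work give partial answers. Gu et al. (2026) and Gu (2026) obtain the error $n^{-1/2}+\delta_n^2$ from a correct nuisance class with local Rademacher radius $\delta_n$. Their lower bounds, and those of Hu and Simchi-Levi (2026), concern the least favorable class with that radius, so they do not determine the cost of a given class. For linear functionals over a given convex model, optimal estimators and intervals are described by a two-point modulus of continuity (Donoho and Liu 1991; Cai and Low 2004a; Armstrong and Kolesár 2018). An MR model is a union, however, and the two-point modulus can have the wrong order for large unions (Cai and Low 2004b).

For nonconvex problems, lower bounds are usually proved by the second moment method, which bounds the chi-square divergence of a mixture (Ingster and Suslina 2003; Addario-Berry et al. 2010). Matching procedures are then constructed case by case. We prove that, with bounded likelihood ratios, a matching procedure always exists. To our knowledge this converse is new. Our results are the following.

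1. For testing a law $P$ against any set of laws with $dQ/dP\le M$, the optimized second moment bound is sharp up to a factor of order $M$ in the sample size. This order cannot be improved.
2. For any collection of working models satisfying conditions (C1)–(C3) below, a capacity determines the shortest MR interval at the primary laws, up to constants in the length and the sample size.
3. For any fixed such collection, with $\sigma(P)$ bounded away from zero, a capacity condition on the bias (1) is necessary and sufficient for an MR interval to be efficient at the primary laws.

Section 2 defines the capacity and constructs the procedure. The main theorems are in Section 3, two examples are worked out in Section 4, and Section 5 discusses the scope of the results. Proofs are in the Appendix.

## 2. Methodology

Let $\mathcal P$ be the union of the working models for $\pi=(\pi^1,\pi^0)$, and $\mathcal M$ the union of those for $m=(m^1,m^0)$. Both are arbitrary sets of functions. Given a background class $\mathcal B$ of laws, the MR model is

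$$\mathcal Q=\{Q\in\mathcal B:\ \pi_Q\in\mathcal P\ \text{ or }\ m_Q\in\mathcal M\}.$$

Let $\mathcal Q_0\subset\mathcal Q$ be a nonempty family of *primary laws*, at which we want the interval to be short. In the setting of Wang (2019), these are laws at which a propensity model and an outcome model are both correct. We use the following conditions, with constants $\eta>0$ and $M,A\ge1$.

**(C1)** Under every $Q\in\mathcal Q$, $0\le Y\le1$ and $\eta\le\pi_Q^1\le1-\eta$.

**(C2)** For all $Q\in\mathcal Q$ and $P\in\mathcal Q_0$, the density $dQ/dP$ exists and is at most $M$.

**(C3)** For each $n$ there is an estimator $\hat P_n$, taking countably many values in $\mathcal Q_0$, with $\sup_{P\in\mathcal Q_0}E_PH^2(\hat P_n,P)\le A/n$. Here $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

Given (C1), condition (C2) holds if $Y$ is binary, the primary regressions are bounded away from 0 and 1, and all covariate densities are within a constant factor of one another. No smoothness is required. Condition (C3) is trivial for a single primary law. It also holds for a bounded finite-dimensional family on which the Hellinger and Euclidean distances are equivalent (Le Cam 1973; Birgé 1983). It concerns the whole law, so the primary family must also specify or model the covariate distribution.

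An interval $I$ is *honest* if $\inf_{Q\in\mathcal Q}Q^n\{\Delta(Q)\in I\}\ge1-\alpha$. The cost of multiple robustness is

$$\ell_n=\inf\Big\{\ell:\ \text{some honest } I \text{ has } \inf_{P\in\mathcal Q_0}P^n(|I|\le\ell)\ge1-\alpha\Big\}.$$

Fix a law $P$ and a set $\Theta$ of laws with $L_Q=dQ/dP\le M$. Put $K_P(Q,Q')=P(L_QL_{Q'})$ and define the *capacity*

$$\mathrm{Cap}_n^P(\Theta)=\left\{\inf_\mu\iint K_P(Q,Q')^n\,d\mu(Q)\,d\mu(Q')\right\}^{-1}.\tag{2}$$

The infimum is over finitely supported probability measures on $\Theta$, and the empty set has capacity zero. We call the double integral the *energy* of $\mu$. It equals one plus the chi-square divergence of $\int Q^n d\mu$ from $P^n$. For binary $Y$ and a common covariate distribution,

$$K_P(Q,Q')=P\sum_{t=0}^1\frac{\pi_Q^t\pi_{Q'}^t}{\pi_P^t}\left\{1+\frac{(m_Q^t-m_P^t)(m_{Q'}^t-m_P^t)}{m_P^t(1-m_P^t)}\right\}.$$

**Lemma 1.** *(a) For nonempty $\Theta$ and $n\ge1$,*
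$$\mathrm{Cap}_n^P(\Theta)=\min\{P^nf^2:\ Q^nf\ge1\text{ for all }Q\in\Theta\},$$
*and the minimum is attained by a bounded $f$.*

*(b) $\mathrm{Cap}_{jn}^P(\Theta)\le\mathrm{Cap}_n^P(\Theta)^j$ for integers $j\ge1$.*

*(c) Capacity is monotone and countably subadditive in $\Theta$.*

The function $f$ separates $P$ from $\Theta$ only in expectation. Its mean under $Q$ could come from a rare event, so it need not be a useful test statistic. The following construction repairs this.

Take $f$ from Lemma 1 for sample size $k$, and set
$$F(o_1,\dots,o_{2k})=f(o_1,\dots,o_k)\,f(o_{k+1},\dots,o_{2k}).$$
Let $r=\lceil19M\rceil$, so that $18M+1\le r\le20M$. Divide $4rk$ observations into $2k$ blocks, each made of two groups of size $r$. Let $\mathbb P_{i1}$ and $\mathbb P_{i2}$ be the empirical measures of the two groups in block $i$.

For each block, draw $J_i$ uniformly from $\{1,2\}$ and $O_i',O_i''$ from $P$, independently of one another and of the data. Let $E^*$ denote expectation over these auxiliary variables. Define

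$$\nu_i=\mathbb P_{iJ_i}+\Big(\frac{r-1}{2r}\Big)^{1/2}(\delta_{O_i'}-\delta_{O_i''}),\qquad W=E^*\big[\{(\nu_1\otimes\cdots\otimes\nu_{2k})F\}^2\big].\tag{3}$$

The *capacity test of order $k$* rejects $P$ when $W>\mathrm{Cap}_k^P(\Theta)$. If $\Theta$ is empty, it never rejects.

To obtain an interval, put
$$\Theta_\delta(P)=\{Q\in\mathcal Q:|\Delta(Q)-\Delta(P)|>\delta\}.$$
Compute $\hat P$ on one part of the sample, test $\hat P$ against $\Theta_\delta(\hat P)$ on another part, and report

$$\hat I=\begin{cases}[\Delta(\hat P)-\delta,\ \Delta(\hat P)+\delta]&\text{if the test accepts},\\ [-1,1]&\text{otherwise}.\end{cases}\tag{4}$$

This interval can be intersected with any other honest interval, with the error probabilities adding. The passage from tests to honest confidence sets is standard; see Robins and van der Vaart (2006).

## 3. Multiple robustness and asymptotic theory

Theorem 1 shows that capacity governs testing. Theorem 2 deduces the optimal length of an MR interval, and Theorem 3 identifies the collections of working models that are compatible with efficiency.

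### 3.1. Multiple robustness

Let $e_n(P,\Theta)=\inf_\phi\{P^n\phi+\sup_{Q\in\Theta}Q^n(1-\phi)\}$, where $\phi$ ranges over all tests. The first theorem holds on any sample space.

**Theorem 1.** *Let $\Theta$ be any nonempty set of laws with $dQ/dP\le M$. Both error probabilities of the capacity test of order $k$ are at most $\mathrm{Cap}_k^P(\Theta)$. For every $n$,*

$$\frac{\mathrm{Cap}_n^P(\Theta)}{1+\mathrm{Cap}_n^P(\Theta)}\ \le\ e_n(P,\Theta)\ \le\ 2\,\mathrm{Cap}_{\lfloor n/(80M)\rfloor}^P(\Theta).\tag{5}$$

The left inequality is the classical second moment bound, and the right inequality is its converse. Le Cam (1973) expresses the testing error through total variation distances between $n$-sample mixtures. By (5), the required sample size is already determined, up to a constant depending on $M$, by the Gram matrix of the one-observation likelihood ratios. Truncating the mixture likelihood ratio, a common refinement of the second moment method, can thus improve on the best prior only by a constant factor in $n$.

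The order $M$ is necessary. Take $P=\mathrm{Bernoulli}(a)$ and $\Theta=\{\mathrm{Bernoulli}(Ma)\}$. Then
$$e_n\ge(1-Ma)^n,\qquad \mathrm{Cap}_n^P(\Theta)=\{1+(M-1)^2a/(1-a)\}^{-n}.$$
Letting $n\to\infty$ and then $a\to0$ shows that $80M$ cannot be replaced by a number below $(M-1)^2/M$.

Capacity is known to make second moment bounds sharp for percolation on trees and for hitting probabilities of Markov chains (Lyons 1992; Benjamini et al. 1995). Those arguments use a Markov structure that is absent here. Our proof smooths each coordinate and tensorizes a one-coordinate inequality. That strategy is borrowed from holomorphic and reverse hypercontractivity (Janson 1983; Mossel et al. 2013), although we use no theorem from those papers.

Define the *capacity modulus*
$$\omega_n=\inf\Big\{\delta\ge0:\ \sup_{P\in\mathcal Q_0}\mathrm{Cap}_n^P\{\Theta_\delta(P)\}\le\tfrac12\Big\}.$$

**Theorem 2.** *Assume (C1)–(C3) and $0<\alpha\le0.1$. There is a constant $c>0$, depending only on $(M,A,\alpha)$, such that for every $n$ and every collection of working models,*

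$$\omega_n\le\ell_n\le2\,\omega_{\lfloor cn\rfloor}.$$

*The upper bound is obtained from intervals of the form (4).*

The bounds are nonasymptotic, so the collection may change with $n$. If $\mathcal Q$ and $\mathcal Q_0$ are fixed, then $\ell_n=O(n^{-1/2})$ if and only if $\omega_n=O(n^{-1/2})$. The same equivalence holds for every other polynomial rate.

Theorem 2 also converts robustness of bias into robustness of coverage. Suppose an estimator $\hat\Delta$ has absolute bias at most $\rho$ on $\mathcal Q$ and root mean squared error at most $\rho$ on $\mathcal Q_0$. Apply Lemma 1 with $f=\pm\{\hat\Delta-\Delta(P)\}/(2\rho)$ to the two sides of $\Theta_{3\rho}(P)$. Each side has capacity at most $1/4$, so $\omega_n\le3\rho$. No control of the variance of $\hat\Delta$ outside the primary family is needed.

### 3.2. Asymptotic theory

Let $z$ be the $1-\alpha/2$ standard normal quantile. A sequence of intervals is *asymptotically honest* if its smallest coverage probability over $\mathcal Q$ has lower limit at least $1-\alpha$. It is *efficient on $\mathcal Q_0$* if, uniformly in $P\in\mathcal Q_0$, its endpoints are
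$$\frac1n\sum_{i=1}^n\varphi_P(O_i)\pm\frac{z\,\sigma(P)}{\sqrt n}+o_p(n^{-1/2}).$$

**Theorem 3.** *Let $\mathcal Q$ and $\mathcal Q_0$ be fixed, and let $0<\alpha<1$. Assume (C1)–(C3) and $\sigma_0=\inf_{P\in\mathcal Q_0}\sigma(P)>0$. An asymptotically honest sequence of intervals that is efficient on $\mathcal Q_0$ exists if and only if, for every $\varepsilon>0$,*

$$\sup_{P\in\mathcal Q_0}\mathrm{Cap}_n^P\big\{Q\in\mathcal Q:\ |b_P(Q)|>\varepsilon/\sqrt n\big\}\longrightarrow0.\tag{6}$$

Thus adding models costs no efficiency exactly when the laws that bias the AIPW estimator form a set of vanishing capacity. By subadditivity, (6) holds for a finite collection if and only if it holds for each member.

The interval in the proof is the AIPW Wald interval, reported when a capacity test accepts. Liu et al. (2020) proposed tests that can reveal a large AIPW bias. Here acceptance certifies that the bias is small, provided some working model is correct.

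## 4. Examples

In this section we also assume:

**(C4)** The covariate distributions satisfy $dQ_X/dP_X\ge1/M$ for all $Q\in\mathcal Q$ and $P\in\mathcal Q_0$.

For the lower bounds, let $\mathcal B_*$ consist of all laws with $X$ uniform on a unit cube, $Y$ binary and $1/4\le\pi^1\le3/4$. Let $P_*\in\mathcal B_*$ have $\pi^t=m^t=1/2$. With $\mathcal B=\mathcal B_*$ and $\mathcal Q_0=\{P_*\}$, conditions (C1)–(C4) hold with $\eta=1/4$ and $M=3$.

**Example 1.** Call an outcome model *$d$-linear* if it places $m^1$ and $m^0$ in the span of a constant and $d$ given bounded functions. Call a propensity model $d$-linear if it does the same for $1/\pi^1$ and $1/\pi^0$. Different models may use different functions. Put
$$R_n=\min\left\{1,\ \frac1{\sqrt n}+\frac{\sqrt{(d+\log N)\log N}}{n}\right\}.$$

**Corollary 1.** *Assume (C1)–(C4) and $\alpha\le0.1$. For any $N\ge2$ working models that are $d$-linear, $d\ge1$, we have $\ell_n\le CR_n$, where $C$ depends only on $(\eta,M,A,\alpha)$. For each $(d,N)$ there are such models on $[0,1]^2$, with $\mathcal B=\mathcal B_*$ and $\mathcal Q_0=\{P_*\}$, for which $\ell_n\ge c'R_n$ with a universal $c'>0$.*

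Root-$n$ length at the primary laws is therefore available for all such collections exactly when $(d+\log N)\log N=O(n)$. A remainder of order $(d+\log N)/n$, the generic squared Rademacher radius, would require $d=O(\sqrt n)$. That remainder is a uniform guarantee, whereas $\ell_n$ concerns the primary laws. The quantity $\sqrt{d\log N}+\log N$ is familiar from Gaussian testing (Baraud et al. 2003). Corollary 1 needs no eigenvalue or leverage condition, and its constant does not involve the sup norms of the regressors.

**Example 2.** Let $X$ take values in a unit cube and consider finitely many working models. Model $j$ says that the two components of $\pi$, or the two components of $m$, depend on $p_j$ specified covariates and lie in a Hölder ball of smoothness $\beta_j$ and radius at least 1. It leaves the other nuisance function unrestricted. Put $s=\min_j\beta_j/p_j$.

**Corollary 2.** *Under (C4) and the assumptions of Theorem 3, asymptotically honest intervals that are efficient on $\mathcal Q_0$ exist if $s>1/4$. They do not exist if $s\le1/4$, $\mathcal B\supset\mathcal B_*$ and $P_*\in\mathcal Q_0$.*

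By comparison, uniform root-$n$ estimation with one nuisance function unrestricted requires $s\ge1/2$ (Robins et al. 2009). One can therefore be protected, at no first-order cost at the primary laws, against working models that are too large to support a uniformly root-$n$ estimator.

## 5. Discussion

The cost of a collection of working models is determined by its capacity, which accounts for their number, their size and the angles between them. The proof of Theorem 2 uses no property of $\Delta$ beyond its range. With $[-1,1]$ replaced by the real line, it applies to any real parameter that is a function of the observed law on $\mathcal Q$. This covers the effect on the treated and the weighted and quantile effects mentioned by Wang (2019).

The results have three limitations. First, they describe length at the primary laws under uniform coverage. They do not characterize the minimax estimation error over the whole union. Second, (C2) excludes entirely unrestricted covariate distributions, and (C3) excludes adaptation to a nonparametric family of primary covariate densities. The Bernoulli example shows that some restriction like (C2) is needed in Theorem 1. Third, the function in Lemma 1 solves a convex problem that is in general infinite-dimensional. We give no efficient algorithm for it, and we have not optimized the constants.

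## Appendix

**Proof of Lemma 1:** (a) The energy of $\mu$ is the squared $L_2(P^n)$ norm of $L_\mu=\int L_Q^{\otimes n}d\mu$. Let $L^*$ be the point of smallest norm in the closure of the convex set $\{L_\mu\}$. Then $\|L^*\|^{-2}=\mathrm{Cap}_n^P(\Theta)$, and $L^*$ has a version with values in $[0,M^n]$.

The projection inequality gives $\langle L^*,L_Q^{\otimes n}\rangle\ge\|L^*\|^2$ for $Q\in\Theta$. Hence $f=L^*/\|L^*\|^2$ is feasible and has $\|f\|^2=\|L^*\|^{-2}$. Conversely, any feasible $f$ satisfies $1\le\langle f,L^*\rangle\le\|f\|\|L^*\|$.

(b) The function $f^{\otimes j}$ is feasible for sample size $jn$.

(c) Monotonicity is clear. Split a prior on $\bigcup_j\Theta_j$ into finitely many pieces of masses $a_j>0$, with piece $j$ carried by $\Theta_j$. Since $K_P\ge0$, its energy is at least $\sum_ja_j^2/\mathrm{Cap}_n^P(\Theta_j)$. By the Cauchy–Schwarz inequality, this is at least $1/\sum_j\mathrm{Cap}_n^P(\Theta_j)$. ∎

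**Lemma 2.** *Let $w\ge0$, and let $Z_1,Z_2$ be independent with mean 1 and variance $v\le w/18$. Then $D=(Z_1^2+Z_2^2)/2+w$ satisfies $E(1/D)\le1$.*

**Proof:** If $w=0$, then $D=1$ almost surely. If $w\ge1$, then $D\ge1$. So let $0<w<1$, and put $a=1+w$ and $\zeta=Z_1+Z_2-2$.

Since $x^2\ge2x-1$, we have $D\ge a+\zeta$. If $\max(Z_1,Z_2)\ge1/2$, we also have $D\ge a/8$. For all real $x$,
$$\frac1{\max(1+x,\,1/8)}\le1-x+8x^2.$$
For $x\ge-7/8$ this follows from $1/(1+x)=1-x+x^2/(1+x)$. For $x<-7/8$ the right side exceeds 8. Therefore
$$\frac1D\le\frac1a\left(1-\frac\zeta a+\frac{8\zeta^2}{a^2}\right)+\frac1w\,1\{Z_1<\tfrac12,\ Z_2<\tfrac12\}.$$

By Chebyshev's inequality and independence, the last event has probability at most $16v^2$. Using $E\zeta=0$, $E\zeta^2=2v$ and $1\le a\le2$, we obtain
$$E\frac1D\le\frac{1+16v+32v^2/w}{a}\le\frac{1+w(16/18+32/324)}{1+w}\le1.\qquad∎$$

**Proof of Theorem 1:** (a) *One block.* For a bounded function $g$, (3) gives
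$$B_i(g):=E^*(\nu_ig)^2=\frac{(\mathbb P_{i1}g)^2+(\mathbb P_{i2}g)^2}2+\frac{r-1}r\mathrm{Var}_P(g).$$
Under $P$, each $(\mathbb P_{ij}g)^2$ has mean $(Pg)^2+\mathrm{Var}_P(g)/r$. Hence
$$E_PB_i(g)=Pg^2.\tag{7}$$

Now let $Q\in\Theta$ and $Qg=1$. Under $Q$, the two group means are independent with mean 1. Their variance is
$$\frac{\mathrm{Var}_Q(g)}r\le\frac{Q(g-Pg)^2}r\le\frac Mr\mathrm{Var}_P(g)\le\frac1{18}\cdot\frac{r-1}r\mathrm{Var}_P(g).$$
Lemma 2 yields
$$E_Q\{1/B_i(g)\}\le1.\tag{8}$$

(b) *The statistic under $P$.* The random signed measures $\nu_i$ are independent and have bounded total variation. Condition on all of them but one. By (7), replacing that one by a point mass at an independent draw from $P$ leaves the second moment of $(\nu_1\otimes\cdots\otimes\nu_{2k})F$ unchanged. Making this replacement in each coordinate in turn gives
$$E_PW=P^{2k}F^2=\mathrm{Cap}_k^P(\Theta)^2.\tag{9}$$

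(c) *The statistic under $Q\in\Theta$.* For $0\le j\le2k$, let
$$W_j=E^*\big[\{(Q^j\otimes\nu_{j+1}\otimes\cdots\otimes\nu_{2k})F\}^2\big].$$
Then $W_0=W$ and $W_{2k}=(Q^kf)^4\ge1$. Also, $W_j$ depends only on the data in the blocks after $j$. Fix these data, let $j\ge1$, and put
$$G(o)=(Q^{j-1}\otimes\delta_o\otimes\nu_{j+1}\otimes\cdots\otimes\nu_{2k})F.$$
This is a bounded function of $o$ and of the auxiliary variables of the later blocks. Write $E^*_{>j}$ for expectation over those variables. We have $W_j=E^*_{>j}(QG)^2$ and $W_{j-1}=E^*(\nu_jG)^2$.

Suppose that $W_j>0$, and define
$$g(o)=E^*_{>j}\{G(o)\,QG\}/W_j.$$
This function is bounded, does not depend on block $j$, and satisfies $Qg=1$. By the Cauchy–Schwarz inequality,
$$(\nu_jg)^2=\frac{[E^*_{>j}\{(\nu_jG)(QG)\}]^2}{W_j^2}\le\frac{E^*_{>j}(\nu_jG)^2}{W_j}.$$
Averaging over the auxiliary variables of block $j$ gives $W_{j-1}\ge W_jB_j(g)$. By (8),
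$$E_Q(1/W_{j-1}\mid\text{blocks after }j)\le1/W_j.$$
This inequality is trivial when $W_j=0$. Iterating it gives
$$E_Q(1/W)\le1/W_{2k}\le1.\tag{10}$$

(d) *The upper bound.* Put $\kappa=\mathrm{Cap}_k^P(\Theta)$. Markov's inequality, applied to (9) and (10), shows that $W>\kappa$ has probability at most $\kappa$ under $P$, and that $W\le\kappa$ has probability at most $\kappa$ under each $Q\in\Theta$. The test uses $4rk\le80Mk$ observations. This proves the right side of (5) when $n\ge80M$. For smaller $n$ the bound is trivial, since $\mathrm{Cap}_0^P(\Theta)=1$.

(e) *The lower bound.* For every prior $\mu$,
$$e_n(P,\Theta)\ge P^n\min(1,L_\mu)\ge P^n\frac{L_\mu}{1+L_\mu}\ge\frac{(P^nL_\mu)^2}{P^n\{L_\mu(1+L_\mu)\}}=\frac1{1+P^nL_\mu^2}.$$
The third inequality is Cauchy–Schwarz. Taking the supremum over $\mu$ completes the proof. ∎

**Proof of Theorem 2:** (a) Let $I$ be honest, with $P^n(|I|\le\ell)\ge1-\alpha$ on $\mathcal Q_0$. Fix $P\in\mathcal Q_0$, and accept $P$ when $\Delta(P)\in I$ and $|I|\le\ell$. The error under $P$ is at most $2\alpha$. For $Q\in\Theta_\ell(P)$, acceptance implies $\Delta(Q)\notin I$, so the error under $Q$ is at most $\alpha$. As $3\alpha\le0.3$, (5) gives $\mathrm{Cap}_n^P\{\Theta_\ell(P)\}\le3/7$. Hence $\omega_n\le\ell$.

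(b) Put $j=\lceil\log_2(2/\alpha)\rceil$, $c=\alpha^2/(640MAj)$ and $k=\lfloor cn\rfloor$. Take any $\delta>\omega_k$. By Lemma 1,
$$\mathrm{Cap}_{jk}^P\{\Theta_\delta(P)\}\le\alpha/2\quad\text{for all }P\in\mathcal Q_0.$$
If $k=0$, all these sets are empty.

Compute $\hat P$ from $n_1=\lceil n/2\rceil$ observations. Apply the capacity test of order $jk$ to $n_2=4rjk\le\alpha^2n/(8A)$ further observations, and form (4).

Fix $Q\in\mathcal Q$ and condition on $\hat P$. The interval can miss $\Delta(Q)$ only if $Q\in\Theta_\delta(\hat P)$ and the test accepts. By Theorem 1, this has probability at most $\alpha/2$. So the interval is honest.

Total variation is at most $H$, and $H^2$ is subadditive over products. For $P\in\mathcal Q_0$, (C3) therefore gives
$$E_P\,\mathrm{TV}(\hat P^{n_2},P^{n_2})\le(An_2/n_1)^{1/2}.\tag{11}$$
The right side is at most $\alpha/2$. Under $P$, the test thus rejects with probability at most $\alpha$. Hence $\ell_n\le2\delta$, and we let $\delta\downarrow\omega_k$. ∎

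The remaining proofs use two identities. Below, $C$ denotes a constant that may change from line to line and does not depend on $n$, $P$ or $Q$. Fix $P\in\mathcal Q_0$ and $Q\in\mathcal Q$, and put
$$\xi^t=\frac{1\{T=t\}}{\pi_P^t}-1,\qquad \chi^t=1\{T=t\}(Y-m_P^t).$$
Both are bounded and have conditional mean zero given $X$ under $P$. Under $Q$, their conditional means are $\pi_Q^t(1/\pi_P^t-1/\pi_Q^t)$ and $\pi_Q^t(m_Q^t-m_P^t)$, respectively.

In the *propensity case*, set $h_Q^t=1/\pi_P^t-1/\pi_Q^t$. For a pair $h=(h^1,h^0)$ of functions of $X$, define
$$\Lambda(h)=Q\sum_t(2t-1)h^t\chi^t,\qquad\Lambda'(h)=Q\sum_th^t\xi^t.$$
In the *outcome case*, set $h_Q^t=m_Q^t-m_P^t$ and interchange $\xi^t$ and $\chi^t$ in these definitions. In both cases, conditioning on $X$ and using (1) gives
$$b_P(Q)=\Lambda(h_Q),\qquad \eta\,Q|h_Q|^2\le Q\sum_t\pi_Q^t(h_Q^t)^2=\Lambda'(h_Q).\tag{12}$$

The integrand of $\Lambda'(h_Q)$ is bounded and has mean zero under $P$. Hence $Q|h_Q|^2\le C\,\mathrm{TV}(P,Q)$ in both cases, and so
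$$Q(\varphi_P-\varphi_Q)^2\le C\,\mathrm{TV}(P,Q).\tag{13}$$

**Proof of Theorem 3:** (a) *Sufficiency.* For fixed $\gamma\in(0,1)$, condition (6) with $\varepsilon=\gamma^2/2$ implies
$$\sup_{P\in\mathcal Q_0}\mathrm{Cap}^P_{\lfloor\gamma^2n\rfloor}\{Q\in\mathcal Q:|b_P(Q)|>\gamma/\sqrt n\}\to0.$$
By a diagonal argument, this remains true for some sequence $\gamma=\gamma_n\to0$ with $\gamma_n^2n\to\infty$.

Compute $\hat P$ from $n_1=\lceil\gamma_nn\rceil$ observations. Use $n_2=4r\lfloor\gamma_n^2n\rfloor$ others for the capacity test of $\hat P$ against $\{Q\in\mathcal Q:|b_{\hat P}(Q)|>\gamma_n/\sqrt n\}$. Let $\bar\varphi$ and $\hat\sigma$ be the sample mean and standard deviation of $\varphi_{\hat P}$ on the remaining $n_3\sim n$ observations. Report
$$\bar\varphi\pm z\max(\hat\sigma,\sigma_0)/\sqrt{n_3}$$
if the test accepts, and $[-1,1]$ otherwise.

To prove honesty, condition on $\hat P$ and consider any sequence of pairs $(Q,\hat P)$. Where $|b_{\hat P}(Q)|>\gamma_n/\sqrt n$, the test rejects with probability tending to one by Theorem 1. For the other pairs, pass to a subsequence along which $\mathrm{Var}_Q(\varphi_{\hat P})\to v$. The scores are uniformly bounded and the bias is $o(n^{-1/2})$. Hence $\sqrt{n_3}\{\bar\varphi-\Delta(Q)\}$ converges in law to $N(0,v)$, and $\hat\sigma^2\to v$ in probability. Since $\sigma_0>0$, the limiting coverage is at least $1-\alpha$, also when $v=0$.

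To prove efficiency, let $P\in\mathcal Q_0$. All the following limits are uniform in $P$. Since $n_2/n_1\to0$, (11) and Theorem 1 show that the test accepts with probability tending to one. Since $P\in\mathcal Q$, acceptance together with $|b_{\hat P}(P)|>\gamma_n/\sqrt n$ has probability tending to zero. Thus $b_{\hat P}(P)=o_p(n^{-1/2})$.

By (13) and (C3), $P(\varphi_{\hat P}-\varphi_P)^2=o_p(1)$. Writing $\mathbb P_{n_3}$ for the empirical measure of the last part of the sample, we have
$$\bar\varphi=\mathbb P_{n_3}\varphi_P+(\mathbb P_{n_3}-P)(\varphi_{\hat P}-\varphi_P)+b_{\hat P}(P).$$
The middle term is $o_p(n^{-1/2})$ by Chebyshev's inequality, conditionally on $\hat P$. Also $\hat\sigma-\sigma(P)=o_p(1)$ and $n_3/n\to1$. The endpoints therefore have the required form.

(b) *Necessity.* Suppose that a sequence of intervals is efficient and that (6) fails. Along a subsequence there are $P_n\in\mathcal Q_0$ and priors $\mu_n$ on $\{Q\in\mathcal Q:|b_{P_n}(Q)|>\varepsilon/\sqrt n\}$ with energy at most $C$. The mixture $\bar Q_n=\int Q^nd\mu_n$ then satisfies $\bar Q_n(E)\le\{CP_n^n(E)\}^{1/2}$ for every event $E$.

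It follows that the expansion of the endpoints at $P_n$ also holds under $\bar Q_n$. Likewise, the sample variance of $\varphi_{P_n}$ equals $\sigma^2(P_n)+o_p(1)$ under $\bar Q_n$. This sample variance is consistent for $\mathrm{Var}_Q(\varphi_{P_n})$ uniformly in $Q$. Hence $\mathrm{Var}_Q(\varphi_{P_n})-\sigma^2(P_n)\to0$ in $\mu_n$-probability.

Apply the Berry–Esseen theorem conditionally on $Q$. With $Z$ standard normal, the coverage averaged over $\mu_n$ equals
$$\int\Pr\left\{\left|Z+\frac{\sqrt n\,b_{P_n}(Q)}{\sigma(P_n)}\right|\le z\right\}d\mu_n(Q)+o(1).$$
The shift is at least $\varepsilon/(1+\eta^{-1})$ in absolute value. The upper limit of the average coverage is therefore below $1-\alpha$, and the intervals are not asymptotically honest. ∎

For the examples, put $u_Q=L_Q-1$, and let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2(P)$. The next lemma uses the trace argument of Welch (1974).

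**Lemma 3.** *Let $\Pi$ be an orthogonal projection in $L_2(P)$ of rank at most $D$. For every integer $q\ge1$,*
$$\mathrm{Cap}_n^P\big\{Q\in\mathcal Q:\ \|\Pi u_Q\|^2>6M\sqrt{q(D+q)}/n\big\}\le e^{-q}.$$

**Proof:** Call the threshold $\delta$. Since $\|u_Q\|^2\le M$, the set is empty if $2q>n$. Otherwise, let $\mu$ be a prior on it. As $K_P(Q,Q')=1+\langle u_Q,u_{Q'}\rangle$, the energy of $\mu$ is
$$\sum_{i=0}^n\binom ni\Big\|\int u_Q^{\otimes i}d\mu\Big\|^2\ge\binom n{2q}\Big\|\int(\Pi u_Q)^{\otimes2q}d\mu\Big\|^2.$$

The last tensor is a positive semidefinite operator on the $q$th symmetric power of the range of $\Pi$. Its trace is at least $\delta^q$, and its rank is at most $\binom{D+q-1}q\le\{e(D+q)/q\}^q$. Its squared Hilbert–Schmidt norm is at least the squared trace divided by the rank. Using $\binom n{2q}\ge\{n/(2q)\}^{2q}$, the energy is at least
$$\left\{\frac{n^2\delta^2}{4eq(D+q)}\right\}^q\ge e^q.\qquad∎$$

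For a finite-dimensional space $V$ of bounded functions of $X$, let $\Pi_V$ be the projection onto the span of $\{v\xi^t,v\chi^t:v\in V,\ t=0,1\}$. Its rank is at most $4\dim V$. The integrands defining $\Lambda$ and $\Lambda'$ have mean zero under $P$, so their means under $Q$ are inner products with $u_Q$. Hence
$$|\Lambda(h)|+|\Lambda'(h)|\le C\|h\|\,\|\Pi_Vu_Q\|\quad\text{whenever }h^1,h^0\in V.\tag{14}$$
By (12) and (C4), we also have
$$\|h_Q\|^2\le C\Lambda'(h_Q).\tag{15}$$

Both lower bounds use one family of laws. For $|v(X)|\le1$ and $a,\theta\in[0,1/2]$, define $Q_v\in\mathcal B_*$ by
$$dQ_v/dP_*=1+v(X)\{a(2T-1)+\theta(2Y-1)\}.$$
Its nuisance functions are
$$\pi^t=\frac{1+(2t-1)av}2,\qquad m^t=\frac12+\frac{\theta v}{2\{1+(2t-1)av\}}.$$
Since $\varphi_{P_*}=(2T-1)(2Y-1)$ has mean zero under $Q_v$, direct calculation gives
$$b_{P_*}(Q_v)=-\Delta(Q_v)=a\theta\,P_*\frac{v^2}{1-a^2v^2},\qquad K_{P_*}(Q_v,Q_{v'})=1+(a^2+\theta^2)P_*(vv').\tag{16}$$

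**Proof of Corollary 1:** (a) Fix $P\in\mathcal Q_0$. Let $V_j$ be the linear space of model $j$, enlarged by the two functions $1/\pi_P^t$ or the two functions $m_P^t$, according to the type of the model. If $Q$ satisfies model $j$, then $h_Q^t\in V_j$. By (14) and (15), $\|h_Q\|\le C\|\Pi_{V_j}u_Q\|$. Then (12) and (14) give $|b_P(Q)|\le C\|\Pi_{V_j}u_Q\|^2$.

Apply Lemma 3 to each $\Pi_{V_j}$ with $q=\lceil\log(4N)\rceil$. Apply it also to the projection onto $\varphi_P$ with $q=2$. The union of the exceptional sets has capacity at most $1/4+e^{-2}<1/2$. Outside this union,
$$|\Delta(Q)-\Delta(P)|\le|\langle u_Q,\varphi_P\rangle|+|b_P(Q)|\le\frac C{\sqrt n}+\frac{C\sqrt{(d+\log N)\log N}}n.$$
Thus $\omega_n\le CR_n$. Theorem 2 and the trivial bound $\ell_n\le2$ give the upper bound.

(b) Divide $[0,1]$ into $d$ equal intervals $S_i$, and let $r_1,\dots,r_N$ be distinct Rademacher functions on $[0,1]$. Let model $j$, of either type, use the $d$ functions $1\{x_1\in S_i\}r_j(x_2)$.

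Draw $j$ uniformly and draw independent uniform signs $\tau_i$. Put $v(x)=\tau_ir_j(x_2)$ for $x_1\in S_i$, and take $a=\theta$ with
$$\theta^2=\min\left\{\frac14,\ \frac{\max(\sqrt{d\log N},\ \log N)}{2n}\right\}.$$
Every function of $v\in\{-1,1\}$ is affine in $v$, so $Q_v$ satisfies model $j$. By (16), $|\Delta(Q_v)|\ge\theta^2$. The energy of this prior is at most
$$1-\frac1N+\frac1N\cosh^d\Big(\frac{2n\theta^2}d\Big)\le1-\frac1N+\frac1N\exp\Big\{\min\Big(\frac{2n^2\theta^4}d,\ 2n\theta^2\Big)\Big\}<2.$$
Hence $\omega_n\ge\theta^2$.

Finally, the law with density $1+(2T-1)(2Y-1)/(2\sqrt n)$ relative to $P_*$ has constant nuisance functions, so it satisfies every model. Its ATE is $1/(2\sqrt n)$, and the point mass on it has energy at most $e^{1/4}<2$. Thus $\omega_n\ge1/(2\sqrt n)$, and Theorem 2 gives the lower bound. ∎

**Proof of Corollary 2:** (a) Let $s>1/4$. By subadditivity, it suffices to verify (6) for the laws satisfying one working model. Under (C1), the reciprocals of the propensities in a Hölder ball lie in a Hölder ball of the same smoothness.

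Take nested spaces of piecewise polynomials and add the two relevant nuisance functions of $P$. This gives nested spaces $V_i$, $i\ge0$, with $\dim V_i\le C2^i$. For each $Q$ in the model there are pairs $h_i$, with components in $V_i$, such that $\|h_Q-h_i\|_\infty\le C2^{-is}$.

Fix an integer $q\ge1$ and apply Lemma 3 to $\Pi_{V_i}$ with $q+i$ in place of $q$. Outside a set of capacity at most $2e^{-q}$,
$$\|\Pi_{V_i}u_Q\|\le C\,2^{i/4}\sqrt{(q+i)/n}\quad\text{for all }i.$$
For such a $Q$, expand $h_Q=h_j+\sum_{i>j}(h_i-h_{i-1})$ and apply (14) to each term. For every $j\ge0$,
$$\sqrt n\,\{|\Lambda(h_Q)|+|\Lambda'(h_Q)|\}\le C\sqrt{q+j}\;2^{j/4}\|h_Q\|+C\sum_{i\ge j}\sqrt{q+i}\;2^{-i(s-1/4)}.\tag{17}$$

Take $j=0$ and use (15) and the boundedness of $h_Q$. This shows that $\|h_Q\|^2=O(n^{-1/2})$ uniformly. Now let $n\to\infty$ and then $j\to\infty$ in (17). By (12), $\sqrt n\,|b_P(Q)|\to0$ uniformly in $P$ and in $Q$ outside the exceptional set. The upper limit in (6) is thus at most $2e^{-q}$. As $q$ is arbitrary, (6) holds.

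(b) Suppose that some model has smoothness $\beta$ in $p$ covariates, with $\beta/p\le1/4$. Divide the cube of these covariates into $J=\lceil n^{2/p}\rceil^p$ equal subcubes. Fix a nonzero smooth function bounded by 1 and supported in the interior of the unit cube. Let $v$ be the sum of its rescaled copies on the subcubes, with independent uniform signs.

For a propensity model, take $(a,\theta)=(c_0J^{-\beta/p},1/2)$. For an outcome model, take $(a,\theta)=(1/2,c_0J^{-\beta/p})$. In either case, each modeled function is $1/2$ plus $c_0J^{-\beta/p}$ times a sum of disjointly supported, rescaled smooth bumps of finitely many shapes. It lies in the Hölder ball when $c_0$ is a small enough constant.

By (16), $b_{P_*}(Q_v)\ge c_1n^{-2\beta/p}\ge c_1n^{-1/2}$ for a constant $c_1>0$. The energy of the prior is at most $\exp\{n^2/(2J)\}\le e^{1/2}$. Hence (6) fails, and Theorem 3 completes the proof. ∎
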